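\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[margin=0.9in]{geometry}
\setlist{nosep}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\trace}{\operatorname{trace}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hl}{\hat\lambda}
\newcommand{\hK}{\hat K}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\FWER}{\mathrm{FWER}}

\begin{document}

\title{False Edges and Robust Selection for the Graphical Lasso\\ in High Dimensions}
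\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distributionally robust formulation of the graphical lasso leads to a tuning rule, RobSel, which sets the regularization parameter to a bootstrap $(1-\alpha)$-quantile of the largest entrywise error of the sample covariance. We determine what this rule guarantees about the selected graph in high dimensions. We assume no irrepresentability condition: the precision matrix is sparse, well conditioned, and either diagonally dominant or supported on a graph of polynomial growth. We first prove that, if the ambiguity set contains the truth with a fixed margin, then every selected edge joins vertices whose distance in the true graph is at most logarithmic in the maximum degree, whatever the dimension. This order is optimal. For Gaussian data with unit variances, we then show that the longer edges selected under RobSel are exactly the entries in which the ambiguity set misses the true covariance. Their number is asymptotically Poisson, and is positive with probability tending to $\alpha$. Short false edges obey a sharp threshold: the family-wise error rate tends to $\alpha$ or to one according as an explicit index is below or above one. A three-variable example disproves a published theorem stating that RobSel always controls this error rate. Finally, we show that one pruning step restores control throughout our class of Gaussian models.
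\end{abstract}

\section{Introduction}

Let $X\in\mathbb{R}^d$ be a centered random vector with covariance matrix $\Sigma$. The nonzero off-diagonal entries of $\Omega=\Sigma^{-1}$ define a graph, which is the conditional independence graph when $X$ is Gaussian. Given independent copies $X_1,\dots,X_n$ and $A_n=\frac1n\sum_iX_iX_i^\top$, this graph is commonly estimated by the support of the graphical lasso \citep{YL07,BEA08,FHT08},
\begin{equation}\label{glasso}
\hK_\lambda=\arg\min_{K\succ0}\Big\{\trace(KA_n)-\log|K|+\lambda\sum_{j,k}|K_{jk}|\Big\}.
\end{equation}
Anyone who reports the resulting network needs to choose $\lambda$, and needs to know what a selected edge then says about the true graph.

\textbf{Robust Selection}: \cite{COP19} showed that \eqref{glasso} minimizes a worst-case loss over a Wasserstein ambiguity set of radius $\lambda$. The precision matrices compatible with an ambiguity set of radius $\delta$ form the set
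\[
\mathcal{C}_n(\delta)=\{K\succ0:\ \norm{A_n-K^{-1}}_\infty\le\delta\},
\]
where $\norm{\cdot}_\infty$ is the largest absolute entry. Following \cite{BKM19}, they proposed to choose the radius so that $\mathcal{C}_n(\lambda)$ is a $(1-\alpha)$-confidence region. Their RobSel algorithm draws $B$ bootstrap covariance matrices $A^*_{n,b}$ and returns the order statistic $\hl$ of rank $(B+1)(1-\alpha)$ of the numbers $\norm{A^*_{n,b}-A_n}_\infty$. It selected few false edges in their experiments, and they left its justification in high dimensions as an open problem. \citet[Theorem~1]{TCOP22} later asserted that, for fixed $d$ and every $\Omega$, the \emph{family-wise error rate}
\[
\FWER=P\big((\hK_{\hl})_{jk}\neq0\text{ for some }(j,k)\text{ with }\Omega_{jk}=0\big)
\]
is asymptotically at most $\alpha$. Recent applications of RobSel still refer to these low-dimensional results \citep{OOP26}.

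\textbf{False Edges of the Graphical Lasso}: Two kinds of guarantee are known. The first needs no structural assumption, but only excludes edges between different connected components of the true graph \citep{BEA08,MH12}. The second excludes all false edges, but needs an irrepresentability condition \citep{RWRY11,GKNW25}. Without that condition the graphical lasso can select false edges however large $n$ is \citep{M08}, and the condition often fails on real data \citep{HLCH16}. One can avoid it by changing the penalty \citep{LW17}, but this does not explain the output of \eqref{glasso}. There is also a difficulty particular to RobSel. The analysis of \cite{RWRY11} takes $\lambda$ to be a large multiple of $\norm{A_n-\Sigma}_\infty$, whereas under RobSel the ratio of these two quantities tends to one.

\textbf{Contributions}: Define the \emph{length} of a selected edge as the distance between its endpoints in the true graph. True edges have length one, and edges between components have infinite length. We show that RobSel controls the errors beyond a certain finite length. Below, $m$ bounds the number of nonzero entries in a row of $\Omega$.
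\begin{itemize}
\item We prove a deterministic locality theorem without irrepresentability. If $\Omega\in\mathcal{C}_n((1-\eta)\lambda)$ and $\lambda$ is small, every edge of $\hK_\lambda$ has length $O(\log(m/\eta))$. The order $\log m$ cannot be improved.
\item We find the exact law of the long edges selected under RobSel. For Gaussian data with unit variances they are the pairs with $|(A_n-\Sigma)_{jk}|>\hl$, and their number is asymptotically Poisson with mean $-\log(1-\alpha)$.
\item We give a sharp condition that decides whether $\FWER\to\alpha$ or $\FWER\to1$, and we disprove the theorem of \cite{TCOP22}. For sparse, well-conditioned Gaussian models with unit variances, the inequality asserted there holds in the reverse direction in high dimensions.
\item We add a pruning step to RobSel that controls all false edges at level $\alpha$, with no irrepresentability or signal strength condition.
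\end{itemize}

Our proofs start from the primal-dual witness method \citep{RWRY11}. In place of irrepresentability they use a weighted energy estimate, with one weight for rows and another for columns. Exponential weights are a classical tool for proving decay \citep{CT73,A82}, and related decay results are known for inverses of sparse matrices \citep{DMS84} and for optimization problems on a given graph \citep{SAZ22}. Problem \eqref{glasso} involves every pair of variables, so here the graph on which the solution lives is itself the object to be bounded.

Section~\ref{sec:local} contains the locality theorem and Section~\ref{sec:control} the results on RobSel. Section~\ref{sec:ex} works out the autoregressive chain, and Section~\ref{sec:conc} concludes. Proofs are in the appendices.

\section{Locality of the Distributionally Robust Estimator}\label{sec:local}

We begin with notation. For a matrix, $\norm{\cdot}$ is the operator norm and $\norm{\cdot}_F$ the Frobenius norm. Let $S=\{(j,k):\Omega_{jk}\ne0\}$, which includes the diagonal. Let $\ell(j,k)\in[0,\infty]$ be the distance in the true graph, and write $\ell(e)$ for a pair $e=\{j,k\}$. We identify sets of unordered pairs with symmetric sets of matrix entries. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$.

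We consider precision matrices that satisfy the following conditions.
\begin{enumerate}[label=(C\arabic*)]
\item The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$, and each row of $\Omega$ has at most $m$ nonzero entries, where $m\ge2$.
\item One of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $\sum_{k\ne j}|\Omega_{jk}|\le\vartheta\,\Omega_{jj}$ for all $j$, where $\vartheta<1$. In this case we set $a=0$.
\item Every ball of radius $t\ge1$ in the true graph has at most $(mt)^a$ vertices.
\end{enumerate}
\end{enumerate}
Case (a) places no restriction on the graph beyond its degree, and is the kind of model simulated by \cite{COP19}. Case (b) allows arbitrary well-conditioned weights on chains, lattices and other spatial graphs. Irrepresentability can fail in either case. The letters $c,C,C_0,\dots$ denote positive constants that depend only on $\kappa$, $\vartheta$ and $a$.

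\begin{theorem}[Locality of the selected edges]\label{thm:local}
Assume (C1) and (C2). Let $\lambda>0$ and $\eta\in(0,1]$ satisfy
\[
\Omega\in\mathcal{C}_n\big((1-\eta)\lambda\big)\qquad\text{and}\qquad m^{1+2a}\lambda\le c\,\eta .
\]
Then every edge of $\hK_\lambda$ has length at most $C\log(m/\eta)$, and every true edge with $|\Omega_{jk}|>Cm^{1+a}\lambda$ is selected.
\end{theorem}

Neither $d$ nor the distribution of the data appears in Theorem~\ref{thm:local}. If all true edges exceed the stated size, then the distance $\hat\ell$ in the selected graph satisfies
\[
\hat\ell(j,k)\le\ell(j,k)\le C\log(m/\eta)\,\hat\ell(j,k)\qquad\text{for all }j,k.
\]
Thus the graphical lasso recovers all graph distances up to a factor that does not grow with the dimension, even in models whose edge set it cannot recover. The logarithm of the degree is needed, even for noiseless input.

\begin{proposition}[Optimality of the length bound]\label{prop:theta}
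For every integer $t\ge2$ there is a matrix $\Omega$ satisfying (C1) and (C2b) with $\kappa=a=2$ and $m=9\cdot10^{4t}+1$ such that, for $A_n=\Sigma$ and all sufficiently small $\lambda$, $\hK_\lambda$ has an edge of length $t+1$.
\end{proposition}

\section{Error control under robust selection}\label{sec:control}

Fix $\alpha\in(0,1)$ and write $\hK=\hK_{\hl}$. We consider sequences of models, with $\kappa,\vartheta,a$ fixed, in the following regime.
\begin{enumerate}[label=(C\arabic*),start=3]
\item As $n\to\infty$, we have $d\to\infty$, $B\to\infty$, $\log m=o(\sqrt{\log d})$ and $\log^5d+m^{3+5a}\log^3d=o(n)$.
\end{enumerate}
For graphs of bounded degree, the only restriction on the growth of $d$ is $\log d=o(n^{1/5})$. Our first result does not require normality.

\begin{theorem}[Control of long edges]\label{thm:valid}
Assume (C1)--(C3). Suppose that the coordinates $x_j$ of $X$ are uniformly sub-Gaussian and that $\min_{j,k}\Var(x_jx_k)$ is bounded away from zero. Then
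\[
\limsup_{n\to\infty}P\big(\hK\text{ has an edge longer than }C\log(m\log d)\big)\le\alpha .
\]
\end{theorem}

Call the model \emph{standardized Gaussian} if $X$ is Gaussian and $\Sigma_{jj}=1$ for all $j$. For such models we can remove $d$ from the length bound, and describe the long edges also when the confidence region fails to cover. Let
\[
\cX=\big\{\{j,k\}:\ j\ne k,\ |(A_n-\Sigma)_{jk}|>\hl\big\}
\]
be the set of pairs in which the ambiguity set misses the true covariance.

\begin{theorem}[Exact law of long edges]\label{thm:exact}
Assume (C1)--(C3) for a standardized Gaussian model. There is a constant $C_0$ such that, with $R=\lceil C_0\log m\rceil\ge2$,
\[
P\big(\text{the set of edges of }\hK\text{ longer than }R\text{ equals }\cX\big)\to1 .
\]
The number of these edges converges in distribution to a Poisson variable with mean $-\log(1-\alpha)$. In particular, the probability that there is at least one tends to $\alpha$.
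\end{theorem}

\begin{remark}
Theorem~\ref{thm:exact} is informative for large $\alpha$ as well. The choice $\alpha=0.9$, used by \cite{COP19}, gives a limiting Poisson mean of about $2.3$ long edges, however large the graph is.
\end{remark}

It follows that RobSel is never conservative for these models. This conclusion does not need (C2).

\begin{proposition}[Reverse inequality]\label{prop:reverse}
For a standardized Gaussian model satisfying (C1), and (C3) with $a=1$, we have $\liminf\FWER\ge\alpha$.
\end{proposition}

It remains to decide when short false edges occur. For a non-edge $e=\{j,k\}$, consider the population least squares regression of $x_jx_k-\Sigma_{jk}$ on the variables $x_px_q-\Sigma_{pq}$ with $(p,q)\in S$ and $p\le q$. Write the fitted value as $\Pi_e(XX^\top-\Sigma)$, so that $\Pi_e$ is a linear functional of the entries in $S$. Let $s_e$ be the standard deviation of the residual, let $\norm{\Pi_e}_1$ be the sum of the absolute coefficients, and put
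\[
\gamma_e=\Pi_e(\sign\Omega).
\]
The irrepresentability condition is $\max_e|\gamma_e|<1$, or $\max_e\norm{\Pi_e}_1<1$ in its sign-free form. The index that governs RobSel also accounts for the noise. With $\mathcal{J}=\{e:2\le\ell(e)\le R\}$, define
\begin{equation}\label{iota}
\iota_n=\sup\Big\{x:\ \sum_{e\in\mathcal{J}}d^{-2(x-|\gamma_e|)_+^2/s_e^2}\ge1\Big\},
\end{equation}
and set $\iota_n=0$ if $\mathcal{J}$ is empty. We will also use the signal strength condition
\begin{equation}\label{betamin}
m^{1+a}\sqrt{\log d/n}=o\Big(\min_{(j,k)\in S}|\Omega_{jk}|\Big).
\end{equation}

\begin{theorem}[Sharp threshold for family-wise error control]\label{thm:sharp}
Assume (C1)--(C3) and \eqref{betamin} for a standardized Gaussian model.
\begin{enumerate}[label=(\roman*)]
\item If $\limsup\iota_n<1$, then $\FWER\to\alpha$.
\item If $\liminf\iota_n>1$, then $\FWER\to1$.
\end{enumerate}
Part (i) holds without \eqref{betamin} if $|\gamma_e|$ is replaced by $\norm{\Pi_e}_1$ in \eqref{iota}.
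\end{theorem}

\begin{remark}\label{rem:iota}
We have $|\mathcal{J}|\le d^{1+o(1)}$, and $s_e$ is bounded above and below (Appendix~\ref{app:prob}). Bounding the sum in \eqref{iota} term by term gives
\[
\iota_n\le\max_{e\in\mathcal{J}}\Big(|\gamma_e|+\frac{s_e}{\sqrt2}\Big)+o(1),
\]
with equality whenever $d^{1-o(1)}$ pairs attain the maximum up to $o(1)$. In such homogeneous models, irrepresentability must hold with the margin $s_e/\sqrt2$. The threshold does not depend on $\alpha$, so a smaller nominal level does not help.
\end{remark}

Locality also suggests a remedy. Outside an event of limiting probability at most $\alpha$, the selected edges lie in a fixed set of $d^{1+o(1)}$ pairs. We do not know this set, but its size determines a threshold at which the false edges in it can be removed. The algorithm below applies that threshold to the de-sparsified estimator of \cite{JvdG15}. It solves \eqref{glasso} only once.

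\begin{algorithm}[h]
\caption{Pruned RobSel}\label{alg}
\begin{algorithmic}[1]
\State Compute $\hl$ by RobSel, and compute $\hK=\hK_{\hl}$.
\State Set $T=2\hK-\hK A_n\hK$.
\State Return the edges $\{j,k\}$ of $\hK$ for which $|T_{jk}|>\frac32\big(\hK_{jj}\hK_{kk}\log d/n\big)^{1/2}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Validity of pruned RobSel]\label{thm:prune}
Let $X$ be Gaussian and assume (C1)--(C3). Then Algorithm~\ref{alg} returns a false edge with probability at most $\alpha+o(1)$. If \eqref{betamin} also holds, it returns exactly the true graph with probability at least $1-\alpha-o(1)$.
\end{theorem}

Any constant larger than $\sqrt2$ can replace $3/2$. A Bonferroni correction over all pairs would require the constant $2$.

\section{Examples and analysis}\label{sec:ex}

Consider the Gaussian autoregressive chain, $\Sigma_{jk}=\rho^{|j-k|}$ with $\rho\in(0,1)$. Its graph is a path, and the quantities above can be computed in closed form.

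\begin{corollary}[Threshold for the chain]\label{cor:chain}
Let $d,B\to\infty$ with $\log^5d=o(n)$, and let $\rho_*=0.1434\ldots$ be the positive root of
\[
2\rho+\rho^2+(1-\rho^2)/\sqrt2=1.
\]
Then $\FWER\to\alpha$ if $\rho<\rho_*$, and $\FWER\to1$ if $\rho>\rho_*$. The irrepresentability condition holds on the larger range $\rho<\sqrt2-1=0.4142\ldots$
\end{corollary}

The failure is already visible with three variables. For fixed $d$, both the exact quantile and its bootstrap estimate, multiplied by $\sqrt n$, converge to the $(1-\alpha)$-quantile $r_{1-\alpha}$ of the limit law of $\sqrt n\norm{A_n-\Sigma}_\infty$.

\begin{proposition}[Counterexample in fixed dimension]\label{prop:three}
For the chain with $d=3$, suppose that $\sqrt n\,\hl\to r_{1-\alpha}$ in probability. With $\gamma=2\rho+\rho^2$,
\[
\lim_{n\to\infty}\FWER=\Phi\Big(\frac{(\gamma-1)r_{1-\alpha}}{1-\rho^2}\Big)+\bar\Phi\Big(\frac{(\gamma+1)r_{1-\alpha}}{1-\rho^2}\Big).
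\]
If the diagonal is left unpenalized in \eqref{glasso}, the same formula holds with $\gamma=2\rho$.
\end{proposition}

For $\rho\ge1/2$ the limit exceeds $1/2$ for every $\alpha$, under either convention. Take $\rho=0.6$ and $\alpha=0.05$ in \eqref{glasso}. A single diagonal entry shows that $r_{0.95}\ge2.77$, so the limit exceeds $0.99$. This disproves Theorem~1 of \cite{TCOP22}. Their argument bounds the error rate by the probability that the weak limit of $\sqrt n(\hK-\Omega)$ is nonzero, and then bounds this by $\alpha$. That weak limit is in fact nonzero almost surely, because the subgradient of the penalty is fixed on $S$.

\section{Conclusion}\label{sec:conc}

The confidence level of the ambiguity set is a significance level for long edges of the graphical lasso. Short false edges arise from the shrinkage of the true edges. They appear at a sharp threshold that lies inside the irrepresentable range, and one pruning step removes them.

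Several questions are not settled here. The exact law and the sharp threshold are proved for standardized Gaussian models, and we do not treat the critical case $\iota_n\to1$. Our proof of locality uses (C2), and we do not claim that this condition can be dropped. We have not optimized the powers of $m$ and $\log d$ in (C3).

{\small
\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}
\bibitem[Agmon(1982)]{A82} S.~Agmon. \emph{Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations}. Princeton University Press, 1982.
\bibitem[Banerjee et~al.(2008)]{BEA08} O.~Banerjee, L.~El~Ghaoui, and A.~d'Aspremont. Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data. \emph{J. Mach. Learn. Res.}, 9:485--516, 2008.
\bibitem[Blanchet et~al.(2019)]{BKM19} J.~Blanchet, Y.~Kang, and K.~Murthy. Robust Wasserstein profile inference and applications to machine learning. \emph{J. Appl. Probab.}, 56:830--857, 2019.
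\bibitem[Cai et~al.(2014)]{CLX14} T.~T. Cai, W.~Liu, and Y.~Xia. Two-sample test of high dimensional means under dependence. \emph{J. R. Stat. Soc. B}, 76:349--372, 2014.
\bibitem[Chernozhukov et~al.(2017)]{CCK17} V.~Chernozhukov, D.~Chetverikov, and K.~Kato. Central limit theorems and bootstrap in high dimensions. \emph{Ann. Probab.}, 45:2309--2352, 2017.
\bibitem[Chernozhukov et~al.(2022)]{CCKK22} V.~Chernozhukov, D.~Chetverikov, K.~Kato, and Y.~Koike. Improved central limit theorem and bootstrap approximations in high dimensions. \emph{Ann. Statist.}, 50:2562--2586, 2022.
\bibitem[Cisneros-Velarde et~al.(2019)]{COP19} P.~Cisneros-Velarde, S.-Y. Oh, and A.~Petersen. Distributionally robust formulation and model selection for the graphical lasso. arXiv:1905.08975, 2019. Also in \emph{AISTATS}, 2020.
\bibitem[Combes and Thomas(1973)]{CT73} J.~M. Combes and L.~Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.}, 34:251--270, 1973.
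\bibitem[Demko et~al.(1984)]{DMS84} S.~Demko, W.~F. Moss, and P.~W. Smith. Decay rates for inverses of band matrices. \emph{Math. Comp.}, 43:491--499, 1984.
\bibitem[Friedman et~al.(2008)]{FHT08} J.~Friedman, T.~Hastie, and R.~Tibshirani. Sparse inverse covariance estimation with the graphical lasso. \emph{Biostatistics}, 9:432--441, 2008.
\bibitem[Graczyk et~al.(2025)]{GKNW25} P.~Graczyk, B.~Ko{\l}odziejek, H.~Nakashima, and M.~Wilczy\'nski. From graphical lasso to atomic norms: high-dimensional pattern recovery. arXiv:2506.13353, 2025.
\bibitem[Hein\"avaara et~al.(2016)]{HLCH16} O.~Hein\"avaara, J.~Lepp\"a-aho, J.~Corander, and A.~Honkela. On the inconsistency of $\ell_1$-penalised sparse precision matrix estimation. arXiv:1603.02532, 2016.
\bibitem[Jankov\'a and van~de Geer(2015)]{JvdG15} J.~Jankov\'a and S.~van~de Geer. Confidence intervals for high-dimensional inverse covariance estimation. \emph{Electron. J. Stat.}, 9:1205--1229, 2015.
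\bibitem[Loh and Wainwright(2017)]{LW17} P.-L. Loh and M.~J. Wainwright. Support recovery without incoherence: a case for nonconvex regularization. \emph{Ann. Statist.}, 45:2455--2482, 2017.
\bibitem[Mazumder and Hastie(2012)]{MH12} R.~Mazumder and T.~Hastie. Exact covariance thresholding into connected components for large-scale graphical lasso. \emph{J. Mach. Learn. Res.}, 13:781--794, 2012.
\bibitem[Meinshausen(2008)]{M08} N.~Meinshausen. A note on the Lasso for Gaussian graphical model selection. \emph{Statist. Probab. Lett.}, 78:880--884, 2008.
\bibitem[Oh et~al.(2026)]{OOP26} S.~Oh, S.-Y. Oh, and G.~Park. Relaxed sparsest-permutation formulation for causal discovery at scale. arXiv:2605.05568, 2026.
\bibitem[Ravikumar et~al.(2011)]{RWRY11} P.~Ravikumar, M.~J. Wainwright, G.~Raskutti, and B.~Yu. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. \emph{Electron. J. Stat.}, 5:935--980, 2011.
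\bibitem[Saulis and Statulevi\v{c}ius(1991)]{SS91} L.~Saulis and V.~A. Statulevi\v{c}ius. \emph{Limit Theorems for Large Deviations}. Kluwer, 1991.
\bibitem[Shin et~al.(2022)]{SAZ22} S.~Shin, M.~Anitescu, and V.~M. Zavala. Exponential decay of sensitivity in graph-structured nonlinear programs. \emph{SIAM J. Optim.}, 32:1156--1183, 2022.
\bibitem[Tran et~al.(2022)]{TCOP22} C.~Tran, P.~Cisneros-Velarde, S.-Y. Oh, and A.~Petersen. Family-wise error rate control in Gaussian graphical model selection via distributionally robust optimization. \emph{Stat}, 11, 2022. arXiv:2201.12441.
\bibitem[Yuan and Lin(2007)]{YL07} M.~Yuan and Y.~Lin. Model selection and estimation in the Gaussian graphical model. \emph{Biometrika}, 94:19--35, 2007.
\end{thebibliography}}

\appendix

\section{Deterministic estimates}\label{app:det}

We use the convention $\ee^{-\infty}=0$. The first lemma is a form of the argument of \cite{CT73}.

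\begin{lemma}[Exponential conjugation]\label{lem:CT}
Assume (C1). Fix a vertex $k$ and $0<\eps\le1/(6\kappa^2)$, and let $\Lambda=\diag(\ee^{-\eps\ell(k,l)})_{l\le d}$. For every symmetric $U$ supported on $S$ there is a matrix $U'$ with $\Lambda U=U'\Lambda$ and $\norm{U'-U}\le3\eps\norm U$. There is also a matrix $\Sigma'$ with $\Lambda\Sigma=\Sigma'\Lambda$ and $\norm{\Sigma'-\Sigma}\le6\kappa^3\eps$. Consequently,
\begin{equation}\label{decay}
|(\Sigma U\Sigma)_{kl}|\le C\norm U\ee^{-\eps\ell(k,l)},\qquad|\Sigma_{kl}|\le C\ee^{-\eps\ell(k,l)}.
\end{equation}
\end{lemma}

\begin{proof}
Group the vertices in the component of $k$ by their distance from $k$. On this component $U$ is block tridiagonal, and conjugation by $\Lambda$ multiplies its two off-diagonal block bands by $\ee^{\eps}$ and $\ee^{-\eps}$. Each band has norm at most $\norm U$, and $2\sinh\eps\le3\eps$. On the other components take $U'=U$.

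For $U=\Omega$ we get $\norm{\Omega'-\Omega}\le3\eps\kappa\le1/(2\kappa)$. Hence $\Sigma'=(\Omega')^{-1}$ has norm at most $2\kappa$ and has the stated properties. Row $k$ of the identities $\Lambda\Sigma U\Sigma=\Sigma'U'\Sigma'\Lambda$ and $\Lambda\Sigma=\Sigma'\Lambda$ gives \eqref{decay}.
\end{proof}

Condition (C2) enters the proofs only through the next lemma.

\begin{lemma}[Row weights]\label{lem:weights}
Assume (C1) and (C2). There are constants $\eps_0,c_1,C_1>0$ and a number $V=Cm^a\ge1$ with the following property. For every vertex $i$ there are weights $w_j\ge0$, vanishing outside the component of $i$, such that
\[
w_i\ge1,\qquad w_j\le C_1\ee^{-\eps_0\ell(i,j)},\qquad\sum_{j:\,w_j>0}w_j\ee^{\eps_0\ell(i,j)}\le V.
\]
Moreover, $D=\diag(w)$ satisfies $D^{1/2}\Sigma=MD^{1/2}$ for a matrix $M$ with $\norm M\le C_1$ and $x^\top Mx\ge c_1\norm x_2^2$ for all $x$.
\end{lemma}

\begin{proof}
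In case (b), take $\eps_0=1/(12\kappa^4)$ and $w_j=\ee^{-2\eps_0\ell(i,j)}$. Lemma~\ref{lem:CT} supplies $M$ with $\norm{M-\Sigma}\le1/(2\kappa)$. The weighted sum is at most $1+\sum_{t\ge1}(mt)^a\ee^{-\eps_0t}\le Cm^a$.

In case (a), let $Q_{jk}=|\Omega_{jk}|/\Omega_{jj}$ for $j\ne k$ and $Q_{jj}=0$, so that the row sums of $Q$ are at most $\vartheta$. Put $\vartheta'=(1+\vartheta)/2$ and
\[
u_j=\sum_{t\ge0}(Q^t)_{ij}/(\vartheta')^t,\qquad w_j=\kappa u_j/\Omega_{jj}.
\]
Then $u$ is positive exactly on the component of $i$, $u_i\ge1$, $u^\top Q\le\vartheta'u^\top$ entrywise, and $u\le w\le\kappa^2u$. Choose $\eps_0>0$ with $\vartheta\ee^{\eps_0}<\vartheta'$. Since $(Q^t)_{ij}=0$ for $t<\ell(i,j)$, we have $\sum_ju_j\ee^{\eps_0\ell(i,j)}\le\sum_t(\vartheta\ee^{\eps_0}/\vartheta')^t\le C$. This gives the three bounds on $w$.

Write $|x|_u^2=\sum_ju_jx_j^2$. By the Cauchy--Schwarz inequality,
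\[
\Big|\kappa^{-1}x^\top D\Omega y-\sum_ju_jx_jy_j\Big|\le\sum_{j,k}u_jQ_{jk}|x_j||y_k|\le\vartheta'|x|_u|y|_u .
\]
On the component of $i$, the matrix $F=D^{1/2}\Omega D^{-1/2}$ therefore satisfies $\norm F\le2\kappa$ and $x^\top Fx\ge c\norm x_2^2$, with $c=(1-\vartheta')/\kappa$. Its inverse $M$ satisfies $\norm M\le1/c$ and $x^\top Mx\ge c\norm{Mx}_2^2\ge c\norm x_2^2/(4\kappa^2)$. On the other components take $M=\Sigma$.
\end{proof}

From now on, fix a constant $\eps>0$ with $\eps\le1/(6\kappa^2)$, $2\eps\le\eps_0$ and $6\kappa^3C_1\eps\le c_1/(2\kappa)$. When (C2) is not assumed, only the first requirement applies.

\begin{lemma}[Weighted energy estimate]\label{lem:energy}
Assume (C1) and (C2). Let $\Delta$ be symmetric and $L=-\Sigma\Delta\Sigma$. Suppose that $L_{jl}\Delta_{jl}\ge-b_{jl}|\Delta_{jl}|$ for all $j,l$, where $b_{jl}\ge0$ and $b_{jl}=b$ on $S$. Then, for all $i,k$,
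\[
|L_{ik}|\le Cb\sqrt{mV}\,\ee^{-\eps\ell(i,k)}+C\sum_{(j,l)\notin S}b_{jl}\,\ee^{-\eps(\ell(i,j)+\ell(k,l))}.
\]
\end{lemma}

\begin{proof}
Take $D,M$ from Lemma~\ref{lem:weights} at the vertex $i$, and $\Lambda,\Sigma'$ from Lemma~\ref{lem:CT} at the vertex $k$. Put $v_l=\ee^{-2\eps\ell(k,l)}$ and $Y=D^{1/2}\Delta\Lambda$. Then $D^{1/2}L\Lambda=-MY\Sigma'^\top$. Since $\trace(Y^\top MY\Sigma)\ge c_1\norm{Y\Sigma^{1/2}}_F^2$, the choice of $\eps$ gives
\[
\frac{c_1}{2\kappa}\norm Y_F^2\le\trace(Y^\top MY\Sigma'^\top)=-\sum_{j,l}w_jv_lL_{jl}\Delta_{jl}\le\Big(\sum_{j,l}w_jv_lb_{jl}^2\Big)^{1/2}\norm Y_F .
\]
Because $w_i\ge1$ and $v_k=1$, we obtain
\[
L_{ik}^2\le\norm{MY\Sigma'^\top}_F^2\le C\sum_{j,l}w_jv_lb_{jl}^2.
\]
For $(j,l)\in S$ with $w_j>0$ we have $\ell(k,l)\ge\ell(i,k)-\ell(i,j)-1$. These terms thus contribute at most $Cb^2mV\ee^{-2\eps\ell(i,k)}$. For the remaining terms use $w_j\le C_1\ee^{-2\eps\ell(i,j)}$, and then take square roots.
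\end{proof}

For a symmetric set $N\supseteq S$, let $K^N$ minimize the objective in \eqref{glasso} over positive definite matrices that vanish outside $N$. The minimizer exists and is unique, by coercivity and strict convexity. Write
\[
E=A_n-\Sigma,\qquad W=(K^N)^{-1},\qquad G=W-\Sigma,\qquad\Delta=K^N-\Omega .
\]
The optimality conditions are
\begin{equation}\label{kkt}
G_e=E_e+\lambda Z_e\quad(e\in N),\qquad|Z_e|\le1,\qquad Z_e=\sign K^N_e\ \text{ if }K^N_e\ne0 .
\end{equation}
By uniqueness,
\begin{equation}\label{witness}
\hK_\lambda\text{ vanishes outside }N\iff\hK_\lambda=K^N\iff|G_e-E_e|\le\lambda\text{ for all }e\notin N .
\end{equation}
We also record two identities. With $P=\Delta W\Delta\succeq0$,
\begin{equation}\label{resolvent}
G=-\Sigma\Delta W=-\Sigma\Delta\Sigma+\Sigma P\Sigma .
\end{equation}

\begin{proposition}[Restricted solutions]\label{prop:restricted}
Assume (C1) and (C2). Let $S\subseteq S'\subseteq N$ be symmetric sets, where $S'$ has at most $m'$ entries in each row. Let $\eta\in(0,1]$, and suppose that $|E_e|\le2\lambda$ on $S'$, that $|E_e|\le(1-\eta)\lambda$ on $N\setminus S'$, and that $m'V^2\lambda\le c\eta$. Then, with $\zeta=Cm'V^2\lambda^2\le\eta\lambda/2$,
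\begin{gather}
\max_j\sum_{k:(j,k)\in S'}|\Delta_{jk}|\le Cm'V\lambda,\qquad\max_j\sum_k|\Delta_{jk}|\le Cm'V^2\lambda/\eta,\label{rows}\\
\norm{G+\Sigma\Delta\Sigma}_\infty\le\zeta,\label{rem}\\
|G_{ik}|\le\zeta+C\lambda\sqrt{mV}\,\ee^{-\eps\ell(i,k)}+C\sum_{(j,l)\in S'\setminus S}\big((|E_{jl}|-\lambda)_++\zeta\big)\ee^{-\eps(\ell(i,j)+\ell(k,l))}.\label{bias}
\end{gather}
\end{proposition}

\begin{proof}
By \eqref{kkt}, $G_e\Delta_e\ge-3\lambda|\Delta_e|$ on $S'$, and $G_e\Delta_e\ge\eta\lambda|\Delta_e|$ outside $S'$. By \eqref{resolvent}, $G\Delta=-\Sigma P$. For the weights at any vertex $i$,
\[
\trace(D\Sigma P)=\trace(MD^{1/2}PD^{1/2})\ge c_1\trace(DP).
\]
Let $h$ be the first maximum in \eqref{rows}. Summing the diagonal of $G\Delta$ against $w$ gives
\begin{equation}\label{basic}
c_1\sum_jw_jP_{jj}+\eta\lambda\sum_{(j,k)\notin S'}w_j|\Delta_{jk}|\le3\lambda Vh .
\end{equation}
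Since $i$ is arbitrary, $p=\max_iP_{ii}$ satisfies $p\le3\lambda Vh/c_1$.

We can write $h=(\Delta x)_j$ for some $j$ and some vector $x\in\{0,\pm1\}^d$ with at most $m'$ nonzero entries. Also $P=K^N-2\Omega+\Omega W\Omega$, so $K^N\preceq P+2\Omega$. The Cauchy--Schwarz inequality now gives
\[
h^2\le(x^\top K^Nx)\,P_{jj}\le m'^2p^2+2\kappa m'p\le(3m'V\lambda/c_1)^2h^2+Cm'V\lambda h .
\]
For $c$ small, the first term on the right is at most $h^2/2$, and so $h\le Cm'V\lambda$. Together with \eqref{basic}, this proves \eqref{rows} and gives $\trace(DP)\le Cm'V^2\lambda^2$. Next,
\[
(\Sigma P\Sigma)_{ii}\le\trace(D\Sigma P\Sigma)=\trace(MD^{1/2}PD^{1/2}M^\top)\le C_1^2\trace(DP).
\]
As $\Sigma P\Sigma\succeq0$, its entries are bounded by its largest diagonal entry, which proves \eqref{rem}.

By \eqref{kkt} and \eqref{rem}, the hypothesis of Lemma~\ref{lem:energy} holds with $b=4\lambda$, with $b_e=(|E_e|-\lambda)_++\zeta$ on $S'\setminus S$, and with $b_e=0$ elsewhere. This proves \eqref{bias}.
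\end{proof}

\begin{corollary}[Expansion on the true support]\label{cor:expand}
Let $X$ be Gaussian, and take $N=S'=S$ in Proposition~\ref{prop:restricted}. With $\xi_e=E_e-\Pi_e(E)$, uniformly over non-edges $e$,
\begin{equation}\label{expand}
G_e-E_e=\lambda\Pi_e(Z)-\xi_e+O\big(m^{(3+5a)/2}\lambda^2\big).
\end{equation}
\end{corollary}

\begin{proof}
If $U$ is symmetric and supported on $S$, the regression residual is uncorrelated with $X^\top UX$. Since $\operatorname{Cov}(x_jx_k,X^\top UX)=2(\Sigma U\Sigma)_{jk}$, this means that
\begin{equation}\label{regress}
(\Sigma U\Sigma)_e=\Pi_e(\Sigma U\Sigma).
\end{equation}
The map $U\mapsto(\Sigma U\Sigma)_S$ is positive definite on such matrices, and hence bijective. Lemma~\ref{lem:energy} therefore gives $\norm{\Pi_e}_1\le C\sqrt{mV}$. By \eqref{regress} and \eqref{rem}, $G_e=\Pi_e(G)+O(\sqrt{mV}\zeta)$. Now substitute \eqref{kkt}.
\end{proof}

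\section{Probabilistic estimates}\label{app:prob}

We write ``w.h.p.'' for ``with probability tending to one''. Let $Y_1,\dots,Y_n$ be independent copies of a centered vector in $\mathbb{R}^p$, $p\le d^2$, whose coordinates are uniformly sub-exponential with variances bounded below. Let $Y=n^{-1/2}\sum_iY_i$, and let $Y^\circ$ be centered Gaussian with the same covariance. Suppose that $d\to\infty$ and $\log^5d=o(n)$. We use four published facts.
\begin{enumerate}[label=(F\arabic*)]
\item The probabilities of rectangles under $Y$ and $Y^\circ$ differ by $o(1)$, uniformly. The same holds in probability for the empirical bootstrap version of $Y$ \citep{CCKK22}.
\item $P(t<\norm{Y^\circ}_\infty\le t+h)=O(h\sqrt{\log d})$, uniformly in $t$ and $h$. This is Nazarov's inequality \citep[Lemma~A.1]{CCK17}.
\item For a coordinate $y$ of $Y$ with variance $\sigma^2$, we have $P(|y|>\sigma t)=(2+o(1))\bar\Phi(t)$, uniformly over coordinates and over $0\le t=O(\sqrt{\log d})$. This is Cram\'er's theorem \citep{SS91}.
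\item Let $g_1,\dots,g_p$ be jointly Gaussian standard normal variables. Suppose that their absolute pairwise correlations are bounded away from one, and that the rows of their correlation matrix have bounded Euclidean norm. If $p\to\infty$ and $2p\bar\Phi(t)\to\nu\in(0,\infty)$, then $P(\max_j|g_j|\le t)\to\ee^{-\nu}$ \citep[Lemma~6]{CLX14}.
\end{enumerate}
The sub-exponential norm of a centered Gaussian quadratic form is at most a universal multiple of its standard deviation. Hence (F1) and (F3) apply to all the quadratic forms used below.

Let $H$ be the centered Gaussian symmetric matrix with the covariance of $XX^\top$, and let $F$ be the distribution function of $\norm H_\infty$. By (F1), the Dvoretzky--Kiefer--Wolfowitz inequality and the continuity of $F$,
\begin{equation}\label{quantile}
F(\sqrt n\,\hl)\to1-\alpha\quad\text{in probability}.
\end{equation}
For Gaussian $X$ we have $\Var(\trace(UH))=2\trace(U\Sigma U\Sigma)$ for symmetric $U$. The covariance matrix of $(H_{jk})_{j\le k}$ thus has eigenvalues in $[\kappa^{-2},2\kappa^2]$. The same is true of the covariance matrix of the residuals $(\sqrt n\,\xi_e)$, which is a Schur complement. In particular, $\kappa^{-2}\le s_e^2\le2\kappa^2$.

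By (C3) we can fix a sequence $\theta_n$ with
\begin{equation}\label{theta}
\theta_n\log d\to0,\qquad m^{(3+5a)/2}\sqrt{\log d/n}+\log^{-2}d=o(\theta_n).
\end{equation}
Choose $C_0$ so large that, whenever $\ell(i,k)>R$, we have $|\Sigma_{ik}|\le1/4$ and the second term in \eqref{bias} is at most $\lambda/6$. Choose $R'=\lceil C\log(m\log d)\rceil\ge R$ so that $m^{2+a}\ee^{-\eps R'}\le\log^{-2}d$. By (C3), a ball of radius $R'$ has at most $m^{R'+1}=d^{o(1)}$ vertices.

Call a pair \emph{far} if its length exceeds $R'$. Call two far pairs \emph{close} if they can be written as $\{j,k\}$ and $\{j',k'\}$ with $\ell(j,j')\le R'$ and $\ell(k,k')\le R'$.

\begin{lemma}[Noise near the RobSel radius]\label{lem:noise}
Assume (C1) and (C3) for a standardized Gaussian model. Then $\sqrt n\,\hl=(2+o_P(1))\sqrt{\log d}$ and $\norm E_\infty\le(1+o_P(1))\hl$, and $|\cX|$ is asymptotically Poisson with mean $\mu=-\log(1-\alpha)$. Moreover, there is a constant $\eta>0$ such that w.h.p.:
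\begin{enumerate}[label=(N\arabic*)]
\item $|E_e|\le(1-\eta)\hl$ whenever $1\le\ell(e)\le R'$, and $|E_e|\le3\hl/4$ whenever $R<\ell(e)\le R'$;
\item no far pair satisfies $\big||E_e|-\hl\big|\le\theta_n\hl$;
\item no two distinct close far pairs both satisfy $|E_e|>(1-\eta)\hl$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define $r$ by $d^2\bar\Phi(r)=\mu$, so that $r^2=4\log d-\log\log d+O(1)$. For fixed $x$, let $\mathcal{N}(x)$ count the far pairs with $\sqrt n|E_e|>r+x/r$, and put $\nu=\mu\ee^{-x}$. There are $(1+o(1))d^2/2$ far pairs. By \eqref{decay}, each has $\Var H_e=1+\Sigma_e^2=1+o(1/\log d)$. Hence (F3) gives $\mathbb{E}\mathcal{N}(x)\to\nu$.

Split the far pairs into a fixed number $q$ of nearly equal groups. By (F1) and (F4), a union of $l$ groups contains no counted pair with probability tending to $\ee^{-l\nu/q}$. By inclusion--exclusion, the number $\mathcal{N}_q$ of groups that contain a counted pair is asymptotically binomial with parameters $q$ and $1-\ee^{-\nu/q}$. We have $\mathcal{N}(x)\ge\mathcal{N}_q$, and $\mathbb{E}(\mathcal{N}(x)-\mathcal{N}_q)\to\nu-q(1-\ee^{-\nu/q})$. This limit vanishes as $q\to\infty$, so $\mathcal{N}(x)$ is asymptotically Poisson with mean $\nu$.

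There are at most $d^{1+o(1)}$ other off-diagonal pairs. For each $\delta>0$, (F3) and a union bound show that w.h.p.\ all of them satisfy
\begin{equation}\label{near}
\sqrt n|E_e|\le(1+\delta)\,r\sqrt{(1+\Sigma_e^2)/2},
\end{equation}
and here $\Sigma_e^2\le1-1/\kappa$. The probability that some diagonal entry has $\sqrt n|E_{jj}|>r+x/r$ is $O(d\,\ee^{-r^2/4}/r)=O(\log^{-1/4}d)$. Therefore
\[
P\big(\sqrt n\norm E_\infty\le r+x/r\big)\to\exp(-\mu\ee^{-x}).
\]
By (F1) and \eqref{quantile}, $\sqrt n\,\hl=r+o_P(1/r)$. This gives the claims about $\hl$ and $\norm E_\infty$, and \eqref{near} gives (N1).

For every $x>0$, w.h.p.\ $\mathcal{N}(x)\le|\cX|\le\mathcal{N}(-x)$. By \eqref{theta}, the probability that (N2) fails is at most $\mathbb{E}(\mathcal{N}(-x)-\mathcal{N}(x))+o(1)$. Letting $x\downarrow0$ proves the Poisson limit and (N2).

Finally, for distinct far pairs $e,e'$, the parallelogram identity and the eigenvalue bound give $\Var(H_e\pm H_{e'})\le4-\kappa^{-2}$ for large $n$. Outside an event of vanishing probability, a failure of (N3) implies $\sqrt n|E_e\pm E_{e'}|>2(1-2\eta)r$ for two close pairs and one of the signs. By (F3), each such event has probability at most
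\[
d^{-8(1-2\eta)^2/(4-\kappa^{-2})+o(1)}\le d^{-2-c}
\]
if $\eta$ is small. There are at most $d^{2+o(1)}$ such events.
\end{proof}

\section{Proofs of the main results}

\subsection{Proof of Theorem~\ref{thm:local}}

\begin{proof}
Apply Proposition~\ref{prop:restricted} with $S'=S$ and with $N$ the set of all pairs. By \eqref{kkt}, a selected edge $e$ has $|G_e|\ge\eta\lambda$. By \eqref{bias}, this forces $\eta/2\le C\sqrt{mV}\ee^{-\eps\ell(e)}$, which is the length bound. The statement about true edges follows from the first bound in \eqref{rows}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:theta}}

\begin{proof}
Join two hubs $h,h'$ by $b=9\cdot10^{4t}$ disjoint paths, each with $t$ interior vertices. Let $J$ be the adjacency matrix with weight $b^{-1/2}$ on the edges at a hub and weight one on the other edges. Put $\Omega=I-\tau J$ with $\tau=1/100$. The positive vector $z$ that equals $\sqrt b$ at the hubs and one elsewhere satisfies $Jz\le2z$, so $\norm J\le2$. A ball of radius $s$ has at most $2ms+3\le(ms)^2$ vertices. Thus (C1) and (C2b) hold.

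Let $\Psi$ equal $\sign\Omega$ on $S$ and $\gamma_e$ elsewhere. By \eqref{regress}, the matrix
\[
U=\Omega\Psi\Omega=\Psi-\tau(J\Psi+\Psi J)+\tau^2J\Psi J
\]
is supported on $S$. Set $\omega_{xy}=\sqrt b$ if $x$ and $y$ are both hubs, $\omega_{xy}=b^{-1/2}$ if they are interior vertices of different paths, and $\omega_{xy}=1$ otherwise. Let $\norm Y_*=\max_{x,y}|Y_{xy}|/\omega_{xy}$.

We claim that $\sum_{x'}J_{xx'}\omega_{x'y}\le2\omega_{xy}$. If $x$ is interior, each of its two neighbors contributes at most $\omega_{xy}$. If $x$ is a hub, the sum is $\sqrt b$ when $y$ is a hub, and is at most $b^{-1/2}+1$ otherwise. Hence multiplication by $J$ on either side at most doubles $\norm{\cdot}_*$, and $\norm{U-\Psi}_*\le\norm\Psi_*/20$. Since $U$ vanishes outside $S$, it follows that $\norm\Psi_*=1$. We conclude that $|\gamma_e|\le1/20$ for every non-edge other than $\{h,h'\}$. We also get $U_{xy}\le-0.95$ on the edges at a hub, $|U_{hh}|,|U_{h'h'}|\le\sqrt b$, and $|U_{xy}|\le1.05$ for interior $x,y$.

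Now expand $\Psi_{hh'}=\sum_{x,y}\Sigma_{hx}U_{xy}\Sigma_{yh'}$. The matrix $\Sigma=\sum_{s\ge0}(\tau J)^s$ is entrywise nonnegative, with $\Sigma_{hh}\ge1$ and
\[
\sigma:=\sum_{y\sim h}\Sigma_{yh'}\ge\sqrt b\,\tau^t=3,\qquad\Sigma_{hh'}=\tau b^{-1/2}\sigma .
\]
The terms with $h\in\{x,y\}$ therefore sum to at most $(-0.95+0.01)\Sigma_{hh}\sigma\le-2.8$. The same holds at $h'$. The interior terms sum to at most $3.15\norm\Sigma^2\le4$. Hence $\Psi_{hh'}<-1$.

When $A_n=\Sigma$ and $\lambda$ is small, \eqref{rows} and \eqref{expand} give $G=\lambda\Psi+O(\lambda^2)$ for $K^S$. So $K^S$ satisfies \eqref{kkt} for the set $N$ of all pairs except $\{h,h'\}$, while $|G_{hh'}|>\lambda$. By \eqref{witness}, $\hK_\lambda$ has the edge $\{h,h'\}$, whose length is $t+1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:valid}}

\begin{proof}
By \eqref{quantile}, there are deterministic $r_-\le r_+$ with $F(r_\pm)\to1-\alpha$ and $r_-\le\sqrt n\,\hl\le r_+$ w.h.p. A Gaussian union bound gives $r_+=O(\sqrt{\log d})$. By (F1), (F2) and \eqref{theta},
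\[
P\big(\sqrt n\norm E_\infty\le(1-\theta_n)r_-\big)\to1-\alpha .
\]
Consequently, the event
\begin{equation}\label{event}
\mathcal{E}=\big\{\norm E_\infty\le(1-\theta_n)\hl,\ \ 0<\sqrt n\,\hl\le r_+\big\}
\end{equation}
has probability at least $1-\alpha-o(1)$. On $\mathcal{E}$, Theorem~\ref{thm:local} applies for large $n$ with $\eta=\theta_n\ge\log^{-2}d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

\begin{proof}
Work on the event where (N1)--(N3) hold, so that all members of $\cX$ are far. Apply Proposition~\ref{prop:restricted} with $\lambda=\hl$, $S'=S\cup\cX$ and $N=\{e:\ell(e)\le R'\}\cup\cX$. Since $|\cX|=O_P(1)$, its hypotheses hold w.h.p., and $\zeta=o_P(\theta_n\hl)$.

The sum in \eqref{bias} is $o_P(\hl)$ uniformly over all pairs, because $\norm E_\infty\le(1+o_P(1))\hl$. For a far pair that is not close to any member of $\cX$, every exponential factor in \eqref{bias} is at most $\ee^{-\eps R'}$, and so $|G_e|=o_P(\theta_n\hl)$ uniformly. The following statements therefore hold w.h.p.
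\begin{itemize}
\item If $R<\ell(e)\le R'$, then $|G_e|<\hl/4$ and $|E_e|\le3\hl/4$. By \eqref{kkt}, $K^N_e=0$.
\item If $e\notin N$ is close to a member of $\cX$, then $|G_e|\le\eta\hl$, and $|E_e|\le(1-\eta)\hl$ by (N3).
\item For any other $e\notin N$, we have $|G_e|\le\theta_n\hl$, and $|E_e|\le(1-\theta_n)\hl$ by (N2).
\end{itemize}
By \eqref{witness}, $\hK=K^N$, and every edge longer than $R$ belongs to $\cX$.

Conversely, suppose that $e\in\cX$ and $\hK_e=0$. Then $\hK=K^{N\setminus\{e\}}$, and Proposition~\ref{prop:restricted} applies with $e$ removed from both $S'$ and $N$. By (N3), $e$ is not close to any other member of $\cX$, so the same bounds give $|G_e|\le\theta_n\hl$. By (N2), $|E_e|>(1+\theta_n)\hl$. This contradicts \eqref{witness}. The Poisson limit is part of Lemma~\ref{lem:noise}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:reverse}}

\begin{proof}
Suppose that $\hK$ has no false edge and that $\norm E_\infty\le2\hl$. Put $\Delta=\hK-\Omega$ and $G=\hK^{-1}-\Sigma$. Then $\norm G_\infty\le3\hl$ and $\Sigma\Delta=-G\hK$. The columns $\Delta_j$ and $\hK_j$ have at most $m$ nonzero entries, so
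\[
\kappa^{-1}\norm{\Delta_j}_2^2\le\Delta_j^\top\Sigma\Delta_j=-\Delta_j^\top G\hK_j\le3m\hl\norm{\Delta_j}_2\big(\kappa+\norm{\Delta_j}_2\big).
\]
Since $m^{3/2}\hl=o_P(1)$, w.h.p.\ this yields $\norm{\Delta_j}_2\le Cm\hl$, $\norm\Delta\le Cm^{3/2}\hl$ and $\|\hK^{-1}\|\le2\kappa$. By \eqref{resolvent} and \eqref{decay},
\[
|G_e|\le Cm^{3/2}\hl\,\ee^{-\eps\ell(e)}+Cm^3\hl^2 .
\]
By \eqref{theta} with $a=1$, this is at most $\theta_n\hl$ on far pairs w.h.p. Then (N1), (N2) and \eqref{witness} force $\cX=\emptyset$. That event has probability tending to $1-\alpha$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}
Take $N=S'=S$ and $\lambda=\hl$. By \eqref{witness}, there is no false edge if and only if $|G_e-E_e|\le\hl$ for every non-edge $e$. By \eqref{bias}, (N1) and (N2), w.h.p.\ this inequality holds whenever $R<\ell(e)\le R'$, and it holds for all far pairs if and only if $\cX=\emptyset$. Under \eqref{betamin}, the first bound in \eqref{rows} gives $Z=\sign\Omega$ on $S$ w.h.p. In view of \eqref{expand}, both parts follow if we show, for nonempty $\mathcal{J}$, that
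\begin{equation}\label{goal}
\max_{e\in\mathcal{J}}\big|\gamma_e-\xi_e/\hl\big|=\iota_n+o_P(1).
\end{equation}
Since $\max_e|\xi_e|=O_P(\sqrt{\log d/n})$, we may replace $\hl$ here by $2\sqrt{\log d/n}$.

We have $\iota_n\ge\max_{e\in\mathcal{J}}|\gamma_e|$, and by continuity the sum in \eqref{iota} equals one at $x=\iota_n$. Thus the numbers $y_e=2\sqrt{\log d}\,(\iota_n-|\gamma_e|)/s_e$ are nonnegative and satisfy $\sum_e\ee^{-y_e^2/2}=1$. Let $(g_e)$ be centered Gaussian with the covariance of $(-\sign(\gamma_e)\sqrt n\,\xi_e/s_e)$, where we take $\sign(\gamma_e)=1$ if $\gamma_e=0$. By (F1), \eqref{goal} follows from two claims, for each fixed $\delta>0$: w.h.p.,
\[
|g_e|\le y_e+\delta\sqrt{\log d}\ \text{ for all }e,\qquad\text{and}\qquad g_e>y_e-\delta\sqrt{\log d}\ \text{ for some }e .
\]
The first claim fails with probability at most $2d^{-\delta^2/2}\sum_e\ee^{-y_e^2/2}\to0$.

For the second, note that the pairs with $y_e^2>6\log d$ contribute at most $1/d$ to the sum. Group the other pairs by the value of $q=\lfloor y_e^2/2\rfloor$. Some group $\mathcal{I}$ has $|\mathcal{I}|\ge\ee^q/(8\log d)$. The correlation matrix of $(g_e)$ has bounded norm, so each $g_e$ has correlation above $1/\log d$ with at most $C\log^2d$ others. Greedy selection gives a nonempty $\mathcal{I}'\subseteq\mathcal{I}$ with $|\mathcal{I}'|\ge c|\mathcal{I}|/\log^2d$ and with pairwise correlations at most $1/\log d$. By Slepian's comparison with equicorrelated variables,
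\[
\max_{e\in\mathcal{I}'}g_e\ge\sqrt{2\log|\mathcal{I}'|}-O_P(1)\ge\sqrt{2q}-O_P\big(\sqrt{\log\log d}\big).
\]
Since $y_e\le\sqrt{2q+2}$ on $\mathcal{I}'$, the second claim follows.

Without \eqref{betamin} we still have $|\Pi_e(Z)|\le\norm{\Pi_e}_1$. The first claim, with $\norm{\Pi_e}_1$ in place of $|\gamma_e|$, then proves the last statement of the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:prune}}

\begin{proof}
Work on the event $\mathcal{E}$ of \eqref{event}, and put $\Delta=\hK-\Omega$ and $G=\hK^{-1}-\Sigma$. All selected edges have length at most $C\log(m\log d)$, so they lie in a deterministic set of at most $d^{1+o(1)}$ pairs. By \eqref{rows} with $\eta=\theta_n$ and by \eqref{theta}, the absolute row sums of $\Delta$ are $o(m^{-1/2})$. Those of $\Omega$ and $\hK$ are $O(m^{1/2})$, and $\norm G_\infty\le2\hl$. Using $\Sigma\Delta=-G\hK$, we get
\[
T-\Omega+\Omega E\Omega=\Delta G\hK-\Delta E\hK-\Omega E\Delta,
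\]
and every entry of the right-hand side is $o(\sqrt{\log d/n})$. Also $\hK_{jj}=\Omega_{jj}+o(1)$ uniformly in $j$.

For a non-edge, $(\Omega E\Omega)_{jk}$ is the average of $n$ independent centered Gaussian quadratic forms of variance $\Omega_{jj}\Omega_{kk}$. By (F3), its absolute value exceeds $1.45(\Omega_{jj}\Omega_{kk}\log d/n)^{1/2}$ with probability $O(d^{-1.05})$. A union bound shows that, on $\mathcal{E}$ and outside an event of vanishing probability, all false edges are removed.

Under \eqref{betamin}, every true edge is selected on $\mathcal{E}$, by Theorem~\ref{thm:local}. It survives the pruning w.h.p., because $\norm{\Omega E\Omega}_\infty=O_P(\sqrt{\log d/n})$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:chain}}

\begin{proof}
Conditions (C1)--(C3) and \eqref{betamin} hold with $\kappa=(1+\rho)/(1-\rho)$, $m=3$ and $a=1$. Any covariance matrix $W$ with tridiagonal inverse satisfies
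\[
W_{j,j+t}=\prod_{i=j}^{j+t-1}W_{i,i+1}\Big/\prod_{i=j+1}^{j+t-1}W_{ii}.
\]
Differentiating at $W=\Sigma$ and using \eqref{regress}, we find for $e=\{j,j+t\}$ that
\[
\Pi_e(Y)=\rho^{t-1}\sum_{i=j}^{j+t-1}Y_{i,i+1}-\rho^t\sum_{i=j+1}^{j+t-1}Y_{ii},\qquad|\gamma_e|=\norm{\Pi_e}_1=t\rho^{t-1}+(t-1)\rho^t .
\]
For $\rho<1/2$ the last expression decreases in $t\ge2$. So irrepresentability holds exactly when $2\rho+\rho^2<1$.

For $t=2$ the residual is $(x_j-\rho x_{j+1})(x_{j+2}-\rho x_{j+1})$, so $s_e=1-\rho^2$. Hence $|\gamma_e|+s_e/\sqrt2$ is below one for $\rho<\rho_*$ and above one for $\rho>\rho_*$. For $t\ge3$ and $\rho<\rho_*$ we have $|\gamma_e|<0.07$ and $s_e^2\le1+\rho^6$, so $|\gamma_e|+s_e/\sqrt2<0.8$. There are $d-t$ pairs of each length $t\le R$. Now apply Remark~\ref{rem:iota} and Theorem~\ref{thm:sharp}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:three}}

\begin{proof}
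Let $W$ equal $A_n+\hl\sign\Omega$ on $S$, and set $W_{13}=W_{31}=W_{12}W_{23}/W_{22}$. Then $W\to\Sigma$ in probability and $(W^{-1})_{13}=0$. Hence w.h.p.\ $W^{-1}$ is positive definite with the signs of $\Omega$, and equals $K^S$ by \eqref{kkt}. By \eqref{witness}, the false edge $\{1,3\}$ is then selected if and only if $|W_{13}-(A_n)_{13}|>\hl$. The delta method gives
\[
\sqrt n\big(W_{13}-(A_n)_{13}\big)=-\gamma r_{1-\alpha}-\sqrt n\big(E_{13}-\rho E_{12}-\rho E_{23}+\rho^2E_{22}\big)+o_P(1).
\]
The expression in the last parentheses is the sample mean of $(x_1-\rho x_2)(x_3-\rho x_2)$, which has mean zero and variance $(1-\rho^2)^2$. The central limit theorem gives the formula. If the diagonal is unpenalized, then $W_{22}=(A_n)_{22}$, which removes the term $\rho^2$ from $\gamma$.
\end{proof}

\end{document}
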